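# Solving Contrastive Divergence in High Dimension: Truncated Gibbs Chains Learn a Power of the Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the Gibbs chain expansion of Bengio and Delalleau gives a family of learning rules for the Restricted Boltzmann Machine, running from a reconstruction rule through Contrastive Divergence (CD-$k$) to the exact gradient. We ask what probabilities these rules end up assigning to the training examples. We answer this for the expected updates, with a fixed number of nearly orthogonal examples in high dimension $d$, a narrow hidden layer, $\pm1$ units and a standard random initialization. The learning curve has a closed form that holds uniformly over all training times. It is the same for every truncation, even if the chain length grows polynomially during training. The model converges, and an example of frequency $p$ receives a probability proportional to $p^{d/2}$, times a factor that does not depend on the frequencies. The resulting loss of log-likelihood is of order $d$ when the frequencies are unequal, against $o(d)$ for the exact gradient from the same initialization. Meanwhile the reconstruction error tends to zero and, after a vanishing transient, every example's update to every weight has the correct sign.

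## 1 Introduction

The Restricted Boltzmann Machine (RBM) is usually trained by **Contrastive Divergence** (Hinton, 2002), which replaces a model sample by the end point of a $k$-step Gibbs chain started at a training example. Bengio and Delalleau (2009) derived this rule by truncating an expansion of the log-likelihood gradient. Truncating after half a step gives a rule related to autoassociator training, and the neglected term vanishes as $k\to\infty$. They also trained RBMs on short lists of binary vectors. As the weights grew the bias became large, but the update almost always kept the sign of the gradient.

Their expansion thus provides a ladder of learning rules, with reconstruction at the bottom and maximum likelihood at the top. It is natural to ask what each rung learns from a short list of vectors. Suppose that $x^1,\dots,x^N$ are presented with frequencies $p_1,\dots,p_N$. What probabilities does the trained model give them, and how does the answer improve with $k$?

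Earlier work shows that CD can differ from maximum likelihood (MacKay, 2001; Carreira-Perpiñán & Hinton, 2005), that its update is not a gradient (Sutskever & Tieleman, 2010), and that in experiments the likelihood often rises and then falls (Fischer & Igel, 2010; Schulz, Müller, & Behnke, 2010). Consistency is known for fully observed exponential families under mixing assumptions (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024). Fixed points of CD have been studied for Gaussian visible units (Karakida, Okada, & Amari, 2016) and for Hebbian weights (Agliari, Lepre, & Roscani, 2026). High-dimensional learning dynamics have been analyzed for the likelihood gradient (Decelle, Fissore, & Furtlehner, 2018; Xu, Krzakala, & Zdeborová, 2025).

Closest to our question is the observation of Hinton, Welling, and Mnih (2004) that a short chain cannot move between separated modes, and so cannot be trusted to set their relative probabilities. For score-based methods the corresponding defect is called blindness to mixing proportions (Wenliang & Kanagawa, 2020). One might therefore expect CD to ignore the frequencies.

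We show that it amplifies them. For nearly orthogonal examples in dimension $d$, training converges to a distribution on the training set with

$$P_\infty(x^n)\;\propto\;(1+o(1))\,w_n\,p_n^{\,d/2}. \tag{1}$$

The factors $w_n$ are explicit, and depend neither on the frequencies nor on $k$. An example listed twice becomes about $2^{d/2}$ times more probable than one listed once. We also obtain the entire learning curve. To our knowledge, this is the first solution of the CD dynamics of a binary RBM from a random initialization to infinite time. Finally, we show that the exact gradient avoids this failure, and that neither the sign of the update nor the reconstruction error detects it.

The proof shows that the hidden layer freezes early and permanently, after which each visible unit performs a logistic regression. Several ingredients have precedents. Freezing of the sampler under growing weights is discussed by Süleymanoğlu (2026). D'Amico, Bocchi, Del Bono, Rossi, and Negri (2025) study pseudo-likelihood learning in fully visible networks through unit-wise logistic regressions. Our treatment of spurious states follows the picture of the Hopfield model with finitely many patterns (Amit, Gutfreund, & Sompolinsky, 1985). The Lyapunov argument in Theorem 3.6 adapts that of Soudry, Hoffer, Nacson, Gunasekar, and Srebro (2018).

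## 2 Restricted Boltzmann Machines and Truncated Gibbs Chains

### 2.1 Restricted Boltzmann Machines

The **visible vector** is $x\in\{-1,1\}^d$ and the **hidden vector** is $h\in\{-1,1\}^m$. The parameters are weights $W$, visible biases $b$ and hidden biases $c$. Put $M=m+1$ and $\bar h=(1,h)$, with coordinates $i=0,\dots,m$. Let $V$ be the $M\times d$ matrix obtained by placing $b^\top$ above $W$. With $\theta=(V,c)$,

$$P(x,h)=Z^{-1}\exp(\bar h^\top Vx+c^\top h). \tag{2}$$

Given one layer, the units of the other are independent, with

$$E[X_j\mid h]=\tanh (V^\top\bar h)_j,\qquad E[H_i\mid x]=\tanh(c_i+W_ix). \tag{3}$$

Summing over $x$ gives

$$P(h)=Z^{-1}e^{c^\top h+\Lambda(\bar h)},\qquad \Lambda(v)=\sum_j\log 2\cosh (V^\top v)_j. \tag{4}$$

These are the same distributions and Gibbs chains as with $0/1$ units. Learning trajectories do depend on the coding, and our results concern this symmetric one.

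### 2.2 Truncations

Let $S(x,h)=(\bar hx^\top,h)$ be the vector of statistics that multiplies $\theta$ in eq. 2. Consider the Gibbs chain $X_1\Rightarrow H_1\Rightarrow X_2\Rightarrow H_2\Rightarrow\cdots$. For $k\in\{\frac12,1,\frac32,\dots\}$, define the **terminal pair** $(\tilde X,\tilde H)=(X_{\lceil k\rceil+1},H_{\lfloor k\rfloor+1})$ and the **truncated update**

$$\Delta_k(x)=E\big[S(X_1,H_1)-S(\tilde X,\tilde H)\mid X_1=x\big]. \tag{5}$$

For integer $k$ this is the expected CD-$k$ update. For $k=\frac12$ it equals $E[\partial\log P(x\mid H_1)/\partial\theta\mid X_1=x]$, the reconstruction rule in eq. 32 of Bengio and Delalleau (2009). Drawing the terminal pair from $P$ gives the exact gradient $\Delta_\infty(x)=\partial\log P(x)/\partial\theta$.

We study training in the limit of a small learning rate:

$$\dot\theta=\frac1M\sum_{n=1}^Np_n\,\Delta_{k(t)}(x^n). \tag{6}$$

The factor $1/M$ only fixes the unit of time. The **schedule** $k(t)$ is piecewise constant, with finitely many jumps on bounded intervals. Each $\Delta_k$ is smooth in $\theta$ and has coordinates in $[-2,2]$, so the solution exists for all $t$. We write $P_t$ for the model at time $t$. A schedule is **admissible** if

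$$k(t)\le(e+t)^{d^{1/4}}. \tag{7}$$

For large $d$ this includes any fixed $k$, and any fixed polynomial in $d$ and $t$.

### 2.3 Data and Initialization

The number $N$ of examples and their frequencies $p_1\ge\dots\ge p_N>0$ are fixed, and $d\to\infty$. We assume throughout:

- **(A1)** The examples are nearly orthogonal: $|x^n\cdot x^l|\le d^{3/4}$ for $n\ne l$.
- **(A2)** The hidden layer satisfies $m\to\infty$ and $M\le d^{1/6}$.
- **(A3)** Initially $b=0$, $c=0$, and the $W_{ij}$ are independent $\mathcal N(0,1/d)$ variables.

Independent uniformly random examples satisfy (A1) with probability tending to one. We have not optimized the exponents.

The **code** of $x^n$ is $h^n=\operatorname{sign}(W(0)x^n)$. It is determined at initialization. We define the code overlaps and the **margins** by

$$C_{nl}=\frac{\bar h^n\cdot\bar h^l}{M},\qquad \kappa=\max_n\sum_{l\ne n}|C_{nl}|,\qquad \mu_{nj}=x^n_j\,(V^\top\bar h^n)_j. \tag{8}$$

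## 3 Learning Curve via Freezing of the Gibbs Chain

Call the initialization **good** if the following hold:

1. $|W_{ij}(0)|\le d^{-1/2}\log d$ for all $i,j$.
2. $|W_i(0)x^n|\ge d^{-1/5}$ for all $i\geq1$ and all $n$.
3. For every $\xi\in\{-1,1\}^N$, the fraction of indices $i$ with $(\bar h^1_i,\dots,\bar h^N_i)=\xi$ is within $M^{-2/5}$ of $2^{-N}$.

The third condition implies $\kappa=O(M^{-2/5})$.

**Lemma 3.1.** *The initialization is good with probability tending to one. The variables $\sqrt M\,C_{nl}$, $n<l$, converge jointly to independent standard Gaussians.*

*Proof.* The first condition follows from the Gaussian tail bound. Each $W_i(0)x^n$ is standard Gaussian, so the second fails with probability at most $Nmd^{-1/5}\to0$.

The vectors $(W_i(0)x^n)_{n\le N}$ are independent over $i$, and are centered Gaussian with covariance $I+O(d^{-1/4})$. Each is therefore within total variation distance $O(d^{-1/4})$ of a standard Gaussian vector. Outside an event of probability $O(md^{-1/4})\to0$, the $h_i^n$ can thus be coupled to independent uniform signs. Chebyshev's inequality gives the third condition. The central limit theorem gives the last claim, because the products $\xi_n\xi_l$, $n<l$, of uniform signs are orthonormal. □

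From now on the initialization is good, $d$ is large, and the arguments are deterministic. Implied constants depend only on the frequencies and on quantities explicitly fixed in a proof. The notation $o(\cdot)$ refers to $d\to\infty$. It is uniform over indices, schedules, data sets, good initializations and the stated range of times.

We compare $V$ with a Hebbian matrix. Given positive **amplitudes** $a_1,\dots,a_N$, put

$$A=\max_na_n,\qquad B=\frac dM\,A\tanh A,\qquad D=\max_{i,j}\Big|MV_{ij}-\sum_na_n\bar h^n_ix^n_j\Big|. \tag{9}$$

For $v\in[-1,1]^M$ let $r_n(v)=v\cdot\bar h^n/M$. Averaging over $i$ gives

$$\Big|(V^\top v)_j-\sum_na_nr_n(v)x^n_j\Big|\le D,\qquad\text{and hence}\qquad|\mu_{nj}-a_n|\le D+\kappa A. \tag{10}$$

The next lemma shows that near a Hebbian matrix the hidden layer does not move.

**Lemma 3.2.** *For every $\rho\in(0,1]$ there is $\epsilon\in(0,1)$ with the following property for large $d$. If*

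$$\min_na_n\ge\rho A,\qquad D\le\epsilon A,\qquad M+\|c\|_1\le\epsilon B, \tag{11}$$

*then each of the following probabilities is at most $e^{-\rho^2B/2}$:*

- *(a) $P(H_1\ne h^n\mid X_1=x^n)$, for every $n$;*
- *(b) $P(H_2\ne h^n\mid H_1=h^n)$, for every $n$;*
- *(c) $P(H\notin\{h^1,\dots,h^N\})$ under the model.*

*Proof.* We first study $\Lambda$ near a code. Let $\delta>0$ be small, let $\epsilon\le\delta$, and take $d$ so large that $\kappa$, $d^{-1/4}$ and $2/M$ are at most $\delta$. Suppose $v\in[-1,1]^M$ and $\|v-\bar h^n\|_1\le\delta M$. By eq. 10,

$$(V^\top v)_j=a_nx_j^n(1+O(\delta)).$$

Concavity gives $|\tanh((1+z)a)-\tanh a|\le|z|\tanh a$ for $a>0$ and $|z|\le1$. Therefore

$$\tanh(V^\top v)_j=x^n_j\,(1+O(\delta))\tanh a_n.$$

Multiply by $\bar h_i^nV_{ij}$ and sum over $j$, using eq. 9 and (A1). For $\delta$ small enough in terms of $\rho$ and $N$, we obtain

$$\bar h_i^n\,\partial_i\Lambda(v)=\frac dM\big(a_n+O(\delta A)\big)\tanh a_n\ge\frac{\rho^2B}2,\qquad i=0,\dots,m. \tag{12}$$

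The same computation, with $x^n$ in place of $\tanh(V^\top v)$, gives $h_i^nW_ix^n\ge\rho^2B/2$. Fix such a $\delta$. Integrating eq. 12 along a segment shows that

$$\Lambda(v)\le\Lambda(\bar h^n)-\rho^2B\quad\text{if } v\in\{-1,1\}^M,\quad 0<\|v-\bar h^n\|_1\le\delta M. \tag{13}$$

For any $x$ we have $P(H_i\ne h_i^n\mid x)\le\exp(-2h_i^n(c_i+W_ix))$. At $x=x^n$ this is at most $e^{2|c_i|-\rho^2B}$. Averaging it instead over $x\sim P(\cdot\mid h^n)$ gives

$$\exp\big(-2h_i^nc_i+\Lambda(v)-\Lambda(\bar h^n)\big),$$

where $v$ is $\bar h^n$ with coordinate $i$ reversed. By eq. 13 this obeys the same bound. Hence the probabilities in (a) and (b) are at most $me^{2\|c\|_1-\rho^2B}$.

For (c), consider $v\in\{-1,1\}^M$ at $\ell_1$-distance more than $\delta M$ from every $\pm\bar h^n$. Then $r=r(v)$ satisfies $|r_n|\le1-\delta$ for all $n$. Let $\xi$ be uniform on $\{-1,1\}^N$. The third condition of a good initialization gives

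$$\|r\|_2^2=\frac1M\sum_iv_i\sum_nr_n\bar h_i^n\le E|r\cdot\xi|+o(1).$$

We claim that $\|r\|_2\le1-3\eta$ for large $d$, where $\eta\in(0,\frac13)$ depends only on $N$ and $\delta$. Otherwise some limit point $r$ would satisfy

$$1\le\|r\|_2^2\le E|r\cdot\xi|\le\|r\|_2.$$

Then $\|r\|_2=1$, and equality in the Cauchy–Schwarz inequality makes $(r\cdot\xi)^2$ constant. Thus $r_nr_l=0$ for $n\ne l$, so some $|r_n|=1$. This contradicts $|r_n|\le1-\delta$.

Take $\epsilon\le\eta/2$. By eq. 10 and (A1), $\|V^\top v\|_2\le(1-2\eta)A\sqrt d$. Since $z\mapsto\log\cosh\sqrt z$ is increasing and concave,

$$\Lambda(v)\le d\log2\cosh((1-2\eta)A).$$

If $a_n=A$, eq. 10 also gives $\Lambda(\bar h^n)\ge d\log2\cosh((1-\eta)A)$. The two bounds differ by at least $\eta(1-2\eta)MB$, which exceeds $\rho^2B$ for large $M$.

Finally, $\Lambda$ is even, so eq. 13 also covers the vertices near $-\bar h^n$. The vertex $-\bar h^n$ itself is not of the form $(1,h)$. Every $h$ that is not a code therefore has $\Lambda(\bar h)\le\max_n\Lambda(\bar h^n)-\rho^2B$. By eq. 4, the probability in (c) is at most $2^me^{2\|c\|_1-\rho^2B}$. Taking also $\epsilon\le\rho^2/4$ proves all three bounds. □

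Next we show that training quickly produces a Hebbian matrix, whatever the truncation. Put $t_0=d^{-1/4}$.

**Lemma 3.3.** *For every schedule, and also for $k=\infty$, we have $\|c(t)\|_1\le2t$ for all $t$, and $M\max_{i,j}|V_{ij}(t)|\le3t_0$ for $t\le t_0$. Moreover,*

$$MV_{ij}(t_0)=t_0\sum_np_n\bar h^n_ix^n_j+o(t_0). \tag{14}$$

*Proof.* Every parameter moves at speed at most $2/M$, and $M|V_{ij}(0)|\le d^{-1/3}\log d=o(t_0)$. This proves the first two claims.

Let $t\le t_0$. Given any hidden vector, the visible units are independent, with means at most $3t_0$ in absolute value. If $k$ is not an integer, or is infinite, then $\tilde X$ is drawn given $\tilde H$. The $V_{ij}$-coordinate of $E[S(\tilde X,\tilde H)]$ is therefore $O(t_0)$.

If $k$ is an integer, the same bound is immediate for $i=0$. For $i\ge1$ the coordinate equals $E[\tilde X_j\tanh(c_i+W_i\tilde X)]$. Removing $W_{ij}\tilde X_j$ from the argument changes this by at most $|W_{ij}|$, and makes the two factors independent given the preceding hidden sample. The bound is again $O(t_0)$. In all cases,

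$$M\dot V_{ij}=\sum_np_nE[\bar H_i\mid x^n]\,x^n_j+O(d^{-1/4}). \tag{15}$$

Fix $i\ge1$ and $n$, and let $u=h_i^n(c_i+W_ix^n)$. By eq. 15 and (A1),

$$\frac Md\,\dot u=p_n\tanh u+O(d^{-1/4}).$$

Initially $u\ge d^{-1/5}$, and in that range the error is less than half the main term. So $u$ increases, and

$$\frac{\mathrm d}{\mathrm dt}\log\sinh u\ge\frac{p_nd}{2M}\ge\frac{p_nd^{5/6}}2.$$

Hence $E[H_i\mid x^n]=h_i^n+o(1)$ for $d^{-1/2}\le t\le t_0$. Integrating eq. 15 proves eq. 14, since $d^{-1/2}=o(t_0)$. □

The rest of training is described by a single function $g$, defined by

$$g'=1-\tanh g,\quad g(0)=0,\qquad\text{or equivalently}\qquad e^{2g(\tau)}+2g(\tau)=1+4\tau. \tag{16}$$

It is increasing and concave, and $g(\tau)-\frac12\log(4\tau)\to0$ as $\tau\to\infty$. For $\tau\ge0$ we have $0\le g\le\tau$ and $1/g'=1+2\tau-g$. Therefore

$$1+2\tau\le e^{2g(\tau)}\le1+4\tau,\qquad1+\tau\le1/g'(\tau)\le1+2\tau. \tag{17}$$

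Also $1/g'$ is 2-Lipschitz on $[0,\infty)$. It follows that if $|\tau-\sigma|\le\eta\sigma$ with $\eta\le\frac12$, then

$$|g(\tau)-g(\sigma)|\le2\eta,\qquad|g'(\tau)/g'(\sigma)-1|\le4\eta. \tag{18}$$

Put $\zeta(t)=(e+t)^{-d^{1/4}}$.

**Lemma 3.4.** *Take an admissible schedule, and set $a_n=g(p_nt)$ and $\rho=p_N$. For all $t\ge t_0$, the conditions in eq. 11 hold and the probabilities in Lemma 3.2 are at most $\zeta(t)$. Moreover $\|c\|_1\le3t_0$, and*

$$\mu_{nj}=g(p_nt)+o(1), \tag{19}$$

$$[\Delta_{k(t)}(x^n)]_{V_{ij}}=\bar h_i^nx_j^n(1-\tanh\mu_{nj})+O(\zeta),\qquad[\Delta_{k(t)}(x^n)]_{c_i}=O(\zeta). \tag{20}$$

*Proof.* Concavity of $g$ gives $\min_na_n\ge\rho A$. By eq. 17, $A\tanh A\ge\gamma\min(t^2,1)\log(e+t)$ for a constant $\gamma>0$. Thus

$$B\ge\gamma\,d^{1/3}\log(e+t)\qquad\text{for }t\ge t_0. \tag{21}$$

Let $\epsilon$ be given by Lemma 3.2, and put $\tau_{nj}=g^{-1}(\mu_{nj})$. Consider the inequalities

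$$D<\epsilon A,\qquad|\tau_{nj}-p_nt|<p_nt/2\ \text{ for all }n,j,\qquad\|c\|_1<1. \tag{22}$$

They hold at $t_0$, where Lemma 3.3 and eq. 10 give $D=o(t_0)$ and $\tau_{nj}=p_nt_0+o(t_0)$. Let $[t_0,T)$ be the maximal interval on which they hold.

On this interval eq. 11 holds, by eq. 21 and (A2). Start the chain at $x^n$. By Lemma 3.2, the samples $H_1,\dots,H_{\lfloor k\rfloor+1}$ all equal $h^n$, except with probability at most

$$(k+1)e^{-\rho^2B/2}\le\zeta(t).$$

Here we used eqs. 7 and 21. These samples include $\tilde H$, as well as the hidden vector from which $\tilde X$ is drawn. Thus $P(\tilde H\neq h^n)\le\zeta$ and $E[\tilde X_j]=x_j^n\tanh\mu_{nj}+O(\zeta)$, which proves eq. 20. Substituting into eq. 6 gives

$$\dot\mu_{nj}=\sum_lC_{nl}\,x_j^nx_j^l\,p_l(1-\tanh\mu_{lj})+O(\zeta). \tag{23}$$

Now $1-\tanh\mu_{lj}=g'(\tau_{lj})$, and the ratios $g'(\tau_{lj})/g'(\tau_{nj})$ are bounded by eqs. 17 and 22. Dividing eq. 23 by $g'(\tau_{nj})$ yields

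$$\dot\tau_{nj}=p_n+O(\kappa)+O((1+t)\zeta)=p_n+o(1).$$

So $\tau_{nj}=p_nt(1+o(1))$, with an error independent of $T$. By eq. 18, this gives eq. 19 and also

$$p_n(1-\tanh\mu_{nj})=\dot a_n(1+o(1)).$$

Insert this in eq. 20 and integrate. Since $\int_0^\infty\zeta=o(t_0)$, we get $D=o(A)$ and $\|c\|_1\le3t_0$. None of the inequalities in eq. 22 can therefore become an equality at a finite time, and $T=\infty$. □

We can now read off the learning curve.

**Theorem 3.5.** *Assume (A1)–(A3). With probability tending to one, for every admissible schedule and uniformly over $t\in[0,\infty)$,*

$$\frac1d\log P_t(x^n)=g(p_nt)-\log2\cosh g(p_1t)+o(1). \tag{24}$$

*Proof.* By Lemma 3.1 we may take a good initialization. For $t\le t_0$, Lemma 3.3 bounds the exponent in eq. 2 by $o(d)$. Both sides of eq. 24 are then $-\log2+o(1)$.

For $t\ge t_0$, Lemma 3.4 allows us to use parts (a) and (c) of Lemma 3.2. They give

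$$\begin{aligned}\log P_t(x^n)&=\sum_j\mu_{nj}+c^\top h^n-\log Z+o(1),\\ Z&=(1+o(1))\sum_le^{c^\top h^l}\prod_j2\cosh\mu_{lj}.\end{aligned} \tag{25}$$

Apply eq. 19, the bound $\|c\|_1\le3t_0$, and the fact that $\log\cosh$ is 1-Lipschitz. □

The average log-likelihood per visible unit therefore follows the curve

$$L(t)=\sum_np_n\,g(p_nt)-\log2\cosh g(p_1t),$$

in which $k$ does not appear. It starts at $-\log2$ with positive slope $\sum_np_n^2$, and tends to

$$L(\infty)=-\frac12\sum_np_n\log\frac{p_1}{p_n}. \tag{26}$$

If the frequencies are unequal, $L$ is negative at every finite time and in the limit. Then $\sup_tL(t)<0$, so no stopping time avoids a loss of order $d$.

Training can even end below its starting point. Let one example have frequency $\frac12$, and let 32 others share the remainder equally. The curve first rises from $-\log2$ and then ends at $-\frac54\log2$.

Theorem 3.5 determines probabilities up to factors $e^{o(d)}$. In the limit we can determine them up to factors $1+o(1)$. Define

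$$\lambda_{nj}=x_j^n\sum_l(C^{-1})_{nl}\,x^l_j,\qquad w_n=\prod_j\lambda_{nj}^{-1/2},\qquad q_n=\sum_{l\ne n}C_{nl}^2. \tag{27}$$

Since $\lambda_{nj}=1+O(\kappa)$, these are well defined. They depend only on the examples and the initial weights.

**Theorem 3.6.** *Assume (A1)–(A3). With probability tending to one, for every admissible schedule, the visible distribution $P_t$ converges as $t\to\infty$. Its limit $P_\infty$ is supported on the training set, and*

$$P_\infty(x^n)=(1+o(1))\,\frac{w_n\,p_n^{d/2}}{\sum_lw_l\,p_l^{d/2}},\qquad\log w_n=-\frac d4\,q_n+o\Big(\frac dm\Big)=o(d). \tag{28}$$

*Proof.* Fix a large $d$, a good initialization and a visible unit $j$. Let $G$ be the positive definite matrix with entries $C_{nl}x_j^nx_j^l$. By eq. 27, $\sum_lG_{nl}\lambda_{lj}=1$ for every $n$. For $t\ge1$ put

$$z_n=\mu_{nj}-\frac12\log\frac{4p_nt}{\lambda_{nj}}.$$

The vector $z$ is bounded, by eqs. 17 and 19. Since $1-\tanh\mu=2e^{-2\mu}+O(e^{-4\mu})$, eq. 23 becomes

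$$\dot z_n=\frac1{2t}\sum_lG_{nl}\lambda_{lj}(e^{-2z_l}-1)+O(t^{-2}).$$

Let $Q=z^\top G^{-1}z$. Because $z$ is bounded, there is $\beta\in(0,1)$ such that

$$\dot Q=\frac1t\sum_l\lambda_{lj}z_l(e^{-2z_l}-1)+O(t^{-2})\le-\frac\beta tQ+O(t^{-2}).$$

Thus $t^\beta Q$ is bounded, and $z\to0$. By eq. 20, $c$ converges to some $c_\infty$ with $\|c_\infty\|_1\le3t_0$.

As $t\to\infty$, the hidden marginal concentrates on the codes, by Lemma 3.4. Also $P_t(x^n\mid h^n)\to1$, because the margins diverge. The joint distribution therefore concentrates on the pairs $(x^n,h^n)$. Their unnormalized weights are $\exp(\sum_j\mu_{nj}+c^\top h^n)$. After division by $(4t)^{d/2}$, these converge to

$$e^{c_\infty^\top h^n}\,w_n\,p_n^{d/2}.$$

This proves the first formula, since $|c_\infty^\top h^n|\le3d^{-1/4}$.

For the second, write $G=I+F$ and let $\mathbf 1$ be the all-ones vector. Expanding $G^{-1}\mathbf1$ gives

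$$\log\lambda_{nj}=-(F\mathbf1)_n+(F^2\mathbf1)_n-\tfrac12(F\mathbf1)_n^2+O(\kappa^3).$$

Average over $j$ and use (A1). The first term averages to $O(\kappa d^{-1/4})$. Both $(F^2\mathbf1)_n$ and $(F\mathbf1)_n^2$ average to $q_n+O(\kappa^2d^{-1/4})$. All the errors are $o(1/M)$, because $\kappa=O(M^{-2/5})$ and $d^{-1/4}\le M^{-3/2}$. Hence $d^{-1}\sum_j\log\lambda_{nj}=q_n/2+o(1/M)$. □

The proof explains the exponent. Each visible unit is trained more often on frequent examples, and responds by adding $\frac12\log p_n$ to its margin on $x^n$. The log-probability of $x^n$ contains the sum of all $d$ margins, so the same information is counted $d$ times. Only transitions between examples could correct the total, and the chain stops making them.

Equal frequencies do not prevent the model from collapsing onto one example.

**Corollary 3.7.** *If $p_1>p_2$, or if $N\ge3$, then $\max_nP_\infty(x^n)\to1$ in probability. With probability tending to one, the maximizer is the example with the smallest $q_n$ among those of greatest frequency.*

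*Proof.* By eq. 28, examples with $p_n<p_1$ have vanishing probability. Suppose $N\ge3$ and $n\neq n'$. By Lemma 3.1, $M(q_n-q_{n'})$ converges in distribution to the difference of two independent $\chi^2_{N-2}$ variables, which has no atom at zero. Since $d/M\to\infty$, eq. 28 shows that, of two equally frequent examples, the one with smaller $q_n$ dominates. □

The defect can be repaired through the hidden biases alone. The codes are linearly independent, so there is $c^*$ with $c^{*\top}h^n=\log(p_n/P_\infty(x^n))$ for all $n$. Adding $c^*$ to the trained $c$ reweights the joint distribution by $e^{c^{*\top}h}$, and turns the limit into exactly the data distribution.

## 4 Connection with the Log-Likelihood Gradient

### 4.1 The Untruncated Expansion

One might suspect the narrow architecture or the initialization. The next result shows that the loss in eq. 26 is due to truncation. Let

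$$\ell(t)=-\frac1d\sum_np_n\log P_t(x^n).$$

Under the exact gradient, $\ell$ is nonnegative and nonincreasing, so it has a limit $\ell(\infty)$.

**Theorem 4.1.** *For $k=\infty$ and any good initialization, $\ell(\infty)=o(1)$.*

*Proof.* Fix $T>1$ and $y>0$. Let $\pi_n(t)=P_t(h^n)$, and define amplitudes on $[t_0,T]$ by

$$\dot a_n=p_n-\pi_n\tanh a_n,\qquad a_n(t_0)=p_nt_0.$$

They stay positive and satisfy $p_n-a_n\le\dot a_n\le p_n$. Hence $p_n(1-e^{-t})\le a_n\le p_nt$. With $\rho=p_N/(1+T)$, this gives $a_n\ge\rho t\ge\rho A$, and $B$ is at least a constant times $d^{1/3}$. Also $\|c\|_1\le2T$.

Lemma 3.2 therefore applies as long as $D\le\epsilon A$. Parts (a) and (c) then give

$$M\dot V_{ij}=\sum_n\bar h_i^nx_j^n\,(p_n-\pi_n\tanh\mu_{nj})+o(1).$$

By eqs. 10 and 14,

$$D(t)\le o(t_0)+\int_{t_0}^t\big(D(s)+o(1)\big)\,\mathrm ds.$$

Gronwall's inequality yields $D=o(t)=o(A)$. So the condition $D\le\epsilon A$ persists up to time $T$, and $\mu_{nj}=a_n+o(1)$ throughout. As in eq. 25,

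$$\ell=\log2\cosh A-\sum_np_na_n+o(1),\qquad\frac1d\log\pi_n=\log\frac{\cosh a_n}{\cosh A}+o(1).$$

The second formula implies $\pi_n(A-a_n)=o(1)$, and part (c) gives $\sum_n\pi_n=1-o(1)$. Consequently

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\,\frac12\sum_n(a_n-y)^2&=\sum_np_na_n-y+(y-A)\tanh A+o(1)\\&\le-\ell+\log2\cosh y-y+o(1)\\&\le-\ell+e^{-2y}+o(1),\end{aligned}$$

where the first inequality uses the convexity of $\log\cosh$. Integrating over $[t_0,T]$ and using the monotonicity of $\ell$, we obtain

$$\ell(\infty)\le\frac{Ny^2}{2T}+e^{-2y}+o(1).$$

Let $d\to\infty$, then $T\to\infty$, and then $y\to\infty$. □

For unequal frequencies, the ladder of truncations thus has a gap. All admissible rungs lose the same amount per visible unit, and the top rung loses nothing on that scale.

### 4.2 The Sign of the Update

Bengio and Delalleau (2009) measure the **sign error**: the fraction of pairs, made of a training example and a weight, on which $\Delta_k$ and $\Delta_\infty$ have different signs. They found it to be below 5%, and proposed this as a reason for the success of CD. On our trajectories it is zero.

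**Proposition 4.2.** *For a good initialization, an admissible schedule and every $t\ge t_0$, the $V_{ij}$-coordinates of $\Delta_{k(t)}(x^n)$ and $\Delta_\infty(x^n)$ both have sign $\bar h_i^nx_j^n$, for all $n,i,j$.*

*Proof.* By Lemma 3.4, $|(V^\top\bar h)_j|\le(N+1)A$ for every $h$. Since $1-\tanh y\ge e^{-2y}$ for $y\ge0$, eq. 17 gives

$$1-\big|E[X_j\mid h]\big|\ge(1+4t)^{-(N+1)}.$$

The same lower bound therefore holds for $1-\tanh\mu_{nj}$ and for $1-|E_P[\bar H_iX_j]|$. Use eq. 20 for $\Delta_{k(t)}$ and Lemma 3.2(a) for $\Delta_\infty$. After multiplication by $\bar h_i^nx_j^n$, both coordinates are at least

$$(1+4t)^{-(N+1)}-O(\zeta(t)),$$

which is positive for large $d$. □

This holds in particular for the 33 examples of Section 3, on which training ends with a lower likelihood than it began. Agreement of signs on each example does not survive averaging over examples, because the average depends on the magnitudes.

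## 5 Connection with Reconstruction Error

Reconstruction error is commonly used to monitor CD training. The version that arises from the expansion is the **stochastic reconstruction error**

$$\mathrm{SRE}_t(x)=-\sum_hP_t(h\mid x)\log P_t(x\mid h).$$

**Proposition 5.1.** *For a good initialization and an admissible schedule, uniformly over $t\ge t_0$,*

$$\frac1d\,\mathrm{SRE}_t(x^n)=\log\big(1+e^{-2g(p_nt)}\big)+o(1). \tag{29}$$

*Moreover, $\mathrm{SRE}_t(x^n)=O(d/t)$ for $t\ge1$.*

*Proof.* The bound on $V^\top\bar h$ used above gives $-\log P_t(x^n\mid h)=O(d(1+A))$ for every $h$. By Lemma 3.4,

$$\mathrm{SRE}_t(x^n)=\sum_j\log(1+e^{-2\mu_{nj}})+O\big(d(1+A)\zeta\big).$$

Both claims follow from eqs. 17 and 19. □

Combining eqs. 24 and 29 shows what this monitor leaves out:

$$-\frac1d\log P_t(x^n)=\frac1d\,\mathrm{SRE}_t(x^n)+\log\frac{\cosh g(p_1t)}{\cosh g(p_nt)}+o(1). \tag{30}$$

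By eqs. 4 and 25, the second term is $-d^{-1}\log P_t(h^n)$ up to $o(1)$. The gradient of $\log P(h)$ is precisely the term that the half-step truncation discards. In our setting every admissible truncation discards it too, because the chain never leaves its first hidden vector. While the first term of eq. 30 decreases to zero, the second tends to $\frac12\log(p_1/p_n)$.

## 6 Conclusion

We have solved the learning dynamics of the truncated Gibbs chain expansion on nearly orthogonal examples in high dimension. The reconstruction rule, CD-1 and CD with a polynomially growing chain all follow the same learning curve. They converge to the data distribution raised to the power $d/2$, up to explicit factors fixed at initialization. The exact gradient avoids the resulting loss of order $d$, and neither the sign error nor the reconstruction error reveals it.

The results concern expected updates without weight decay, $\pm1$ units, a fixed number of noiseless examples and a hidden layer much narrower than the visible one. The experiments of Bengio and Delalleau (2009) used correlated examples, $0/1$ units and $m=d\le10$, so they lie outside this regime. It remains open whether the same law holds when $m$ is comparable to $d$, and what replaces it when the examples are strongly correlated.
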